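\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Dyck}{\mathsf{Dyck}}
\newcommand{\D}{\mathsf{Dyck}_{k,D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fx}{\mathsf{Fx}}
\newcommand{\Fl}{\mathsf{Fl}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dm}{d_{\mathrm{model}}}

\title{Two Self-Attention Layers Generate Bounded Hierarchical Languages\\ with Optimal Precision and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yao} proved that a two-layer self-attention network can generate $\D$, the language of balanced brackets with $k$ types and nesting depth at most $D$. On inputs of length $n$, their network keeps $O(\log k)$ scalars of $O(\log n)$ bits for each token. We reduce this to eight floating-point scalars of $\log\log n+O(\log(k+D))$ bits per layer, with no positional encoding and with weights independent of $n$. The network is correct whichever way each intermediate result is rounded. Under this requirement, for $k\ge2$ and $D\ge7$, we prove that the term $\log\log n$ is sharp and that the number of bits per token is optimal up to a constant factor. If attention is instead summed from left to right with rounding to nearest, $O(\log(k+D))$ bits suffice for all lengths. We also settle the fixed-point case: with $p\ge8(\log\log n+5)$ bits, $\Theta(\min\{D,1+(\log n)/p\})$ layers are necessary and sufficient.
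\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} follow nested dependencies with neither a stack nor recurrence, and formal languages let us measure what this costs. The usual test case is $\Dyck_k$, the balanced strings over $k$ kinds of brackets, which hard-attention networks cannot recognize \citep{hahn}. Sentences, however, nest only a few levels deep. In
\begin{center}
\textbf{(}The keys \textbf{[}the guard lost\textbf{]} were found\textbf{)}
\end{center}
at most two subjects are waiting for their verbs at any time. \citet{hewitt} therefore studied $\D$, where depth is at most $D$, and showed that recurrent networks need $\Theta(D\log k)$ bits to generate it. \citet{yao} then gave two self-attention constructions. One recognizes $\D$ with $D+1$ hard-attention layers. The other generates it with two layers and $O(\log k)$ scalars per token.

The second construction saves a factor of $D$ in the number of scalars, but each scalar has $O(\log n)$ bits on inputs of length $n$. Counted in bits, the saving is gone once $\log n$ exceeds $D$. Yao et al.\ also claimed that hard attention needs $\Omega(\log n)$ bits, a claim contradicted by \citet{yca}.

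How many bits, then, does a shallow network need in order to follow bounded nesting? We show that the dependence on $n$ can be reduced exponentially while the number of scalars drops to a constant (Table~\ref{tab}). Our network never compares positions. It adds up signed bracket types, so that matched pairs cancel and the top of the stack remains. Attention divides this sum by a number that may be as large as $n$. In floating point, that division costs only $\log\log n$ exponent bits, and layer normalization undoes it.

We also prove that this is the best possible for networks that tolerate rounding in either direction. With fewer than $D/2-1$ layers and few heads, such a network needs numbers that span a range of $n^{\Omega(1/L)}$, where $L$ is the number of layers. This holds for arbitrary positional encodings, attention scores and feed-forward maps. In fixed point the bound becomes a tradeoff between layers and bits, which we match with a second construction. The two constructions of Yao et al.\ have the layer counts at the two ends of this tradeoff.

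\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c}
 & Layers & Scalars per layer & Bits per scalar & Positions\\\hline
\citet{yao} & 2 & $O(\log k)$ & $O(\log n)$ & $i/n$\\
\citet{wen} & 2 & $\mathrm{poly}(k,D)$ & real numbers & none\\
\citet{hayakawa} & 3 & $O(\log k)$ & real numbers & none\\\hline
Theorem~\ref{thm:float} (any rounding) & 2 & 8 & $\log\log n+O(\log(k+D))$ & none\\
Theorem~\ref{thm:step} (left-to-right sums) & 2 & 8 & $O(\log(k+D))$ & none
\end{tabular}
\caption{Networks that generate $\D$. The third row concerns $\Dyck_k$ with unbounded depth.}
\label{tab}
\end{table}

\section{Related work}

The closest constructions are those in Table~\ref{tab}. From \citet{yao} we take the idea of counting depth with uniform attention and layer normalization. From \citet{wen} we take the cancellation of matched brackets, which they call the balance condition. \citet{hayakawa} use the start token in place of a positional encoding, as we do. The last two papers compute with real numbers. Our task is to make the cancellation survive rounding with few bits and constant width.

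Conclusions about precision depend on the arithmetic. \citet{merrill} observed that uniform attention weights underflow unless floats have about $\log\log n$ bits. This rules out one mechanism, but not the language: hard attention recognizes $\D$ at constant precision when the number of layers may grow with $D$ \citep{yca}. For the same reason, circuit upper bounds such as the inclusion in $\mathsf{AC}^0$ \citep{hao} say nothing about $\D$. \citet{ycc} round exact attention sums by one prescribed rule, which lets a network compare counts exactly. The direct program for $\D$ in their model has a comparison for every depth, so its width grows with $D$. \citet{li} and \citet{park} round after every operation, as in our Theorem~\ref{thm:step}. \citet{chakrabarti} study precision tradeoffs for other tasks. Our fixed-point network uses parallel prefix sums as in \citet{liu}, and spreads a position over several coordinates as in \citet{brosamle}.

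The lower bound draws on circuit complexity. It uses random projections \citep{rst} and a switching lemma in the style of \citet{hastad}, proved by the encoding method of \citet{razborov}. \citet{ambainis} embedded composed counting problems into bounded Dyck words to prove quantum query bounds. Our hard inputs are built in a similar recursive way, and we prove the switching lemma that they require.

\section{Preliminaries}

Logarithms are to base 2, $(x)_+=\max\{x,0\}$, and $n\ge4$ is a bound on the input length. We write $[P]$ for the indicator of a statement $P$.

\subsection{Dyck Languages}

Let $\Sigma$ consist of an open and a close bracket of each type $1,\dots,k$, and let $\gamma,\omega$ be start and end tokens. Positions are numbered from 0, and $w_0=\gamma$. The \emph{depth} $d_i$ is the number of open brackets minus the number of close brackets in $w_{0:i}$. The language $\D\subset\gamma\Sigma^*\omega$ consists of the correctly nested strings with all $d_i\le D$. A \emph{valid prefix} is a nonempty proper prefix of such a string.

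Token $w_i$ has \emph{sign} $s_i=1$ if it is an open bracket or $\gamma$, and $s_i=-1$ otherwise. Its \emph{type} is $\tau_i$, where $\gamma$ and $\omega$ have type 0. Let $g_i=[w_i=\gamma]$, and define the \emph{level}
\[
\ell_i=d_i+(1-s_i)/2 .
\]
Matching brackets have the same level, the same type and opposite signs. In a valid prefix $w_{0:i}$ there is one unmatched token on each level $0,\dots,d_i$, counting $\gamma$. Let $T_i$ be the type of the one on level $d_i$, the \emph{stack top}. The \emph{legal} next tokens are the open brackets if $d_i<D$, and the token of sign $-1$ and type $T_i$.

\subsection{Self-attention Networks}

A network has $L$ layers with $H$ heads each. Position $i$ starts in a state $\bx_i\in\mathbb{R}^{\dm}$, the sum of a token embedding and an optional positional encoding that depends on $i$ and $n$. We call $\dm$ the \emph{memory size per layer}.

\paragraph{Attention} A head has affine maps $Q,K,V$ with at most $\dm$ outputs. Its mask lets position $i$ see all $j$, or only $j\le i$, $j<i$, $j\ge i$ or $j>i$. The masks $j\le i$ and $j<i$ are \emph{causal}. A \emph{soft} head averages the values $V\bx_j$ with weights proportional to $\exp\langle Q\bx_i,K\bx_j\rangle$. A \emph{hard} head returns the value at the leftmost, or at the rightmost, position of largest score. A head that sees no position returns 0.

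\paragraph{Feed-forward network} The next state is computed from $\bx_i$ and the head outputs by a feed-forward network (FFN) made of affine maps, ReLUs, residual connections and layer normalization. Layer normalization subtracts the mean of a hidden vector and divides by its standard deviation, and it sends the zero vector to itself. As in \citet{yao}, it has no stabilizing constant.

\paragraph{Number formats} A \emph{format} is a finite set $\F\subset\mathbb{R}$ that contains 0 and 1 and is closed under negation. Its \emph{range} $R$ is its largest element divided by the smallest gap between two elements. The fixed-point and floating-point formats are
\begin{align*}
\Fx(p)&=\{a2^{-\lfloor p/2\rfloor}: |a|<2^{p-1}\},\\
\Fl(e,f)&=\{0\}\cup\{\pm(1+a2^{-f})2^c: 0\le a<2^f,\ |c|<2^{e-1}\},
\end{align*}
where $a,c$ are integers. Their \emph{precisions} are $p$ and $p=e+f+1$, and
\begin{equation}\label{eq:range}
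\log R\le p\ \text{ in fixed point},\qquad \log R\le 2^e+f\le 2^p\ \text{ in floating point}.
\end{equation}

\paragraph{Rounding} A \emph{faithful rounding} of $a\in\mathbb{R}$ is either the largest element of $\F$ that is at most $a$, or the smallest that is at least $a$. Thus elements of $\F$ are kept, and rounding never crosses an element of $\F$. In a \emph{run} of a network, each coordinate of an embedding, an affine map, a layer normalization or a head output is replaced by a faithful rounding of its exact value. The direction may be chosen afresh every time.

Theorem~\ref{thm:step} alone uses a different rule for soft heads. A \emph{stepwise} head computes the scores, subtracts their maximum, exponentiates, multiplies by the values, sums the numerators and the denominator, and divides. Every one of these scalar operations is rounded to nearest, with ties to even. Sums are taken in the order of positions, under some bracketing.

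\subsection{Language Generation and Recognition}

A decoder FFN reads the final state of the last position. It outputs either logits for the next token, which softmax turns into probabilities, or a binary label.

\begin{definition}[Language generation]
A network generates $\D$ up to length $n$ if there is an $\epsilon>0$ such that, in every run on every valid prefix shorter than $n$, the tokens of probability at least $\epsilon$ are exactly the legal ones.
\end{definition}

This is the threshold criterion of \citet{hewitt} and \citet{yao}, stated one prefix at a time.

\begin{definition}[Language recognition]
A network recognizes $\D$ up to length $n$ if every run on every $w\in\gamma\Sigma^*\omega$ of length at most $n$ outputs $[w\in\D]$.
\end{definition}

\section{Theoretical Results}

We first state the results and comment on them. Section~\ref{sec:con} describes the networks, and Appendices~\ref{app:float}--\ref{app:lower} complete the proofs. Throughout, $k,D\ge1$.

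\begin{theorem}[Floating point, two layers]\label{thm:float}
There is a 2-layer soft-attention network, with one causal head per layer, no positional encoding and $\dm=8$, that for every $n$ generates $\D$ up to length $n$ in a floating-point format of precision $\log\log n+O(\log(k+D))$. A 3-layer network with the same properties recognizes $\D$.
\end{theorem}

\begin{theorem}[Stepwise attention]\label{thm:step}
With stepwise heads and a rescaled query in the second layer, the 2-layer network generates $\D$
\begin{enumerate}
\item[(i)] up to length $n$ at precision $\log\log n+O(\log(k+D))$, for every bracketing of the sums;
\item[(ii)] at all lengths at precision $O(\log(k+D))$, if sums are accumulated from left to right.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed point]\label{thm:fixed}
Let $p\ge8(\log\log n+5)$. A network over $\Fx(p)$ with
\[
\min\Big\{D,\ 1+\Big\lceil\frac{\log n}{\lfloor p/8\rfloor}\Big\rceil\Big\}
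\]
layers, one causal head per layer and $\dm=O(1+\log(kn)/p)$ generates $\D$ up to length $n$. One more layer suffices for recognition.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that every network that generates or recognizes $\D$ up to length $n$, over a format of range $R$, satisfies
\[
L\ \ge\ \min\Big\{\frac D2-1,\ \frac{c\log n}{\log\big(HR\log(n\dm)\big)}\Big\}.
\]
This holds for any mixture of soft and hard heads, any masks and positional encodings, and arbitrary functions in place of the scores and the FFNs.
\end{theorem}

\begin{corollary}[Optimality]\label{cor}
Let $n$ be sufficiently large and $k\le n$. Consider the networks with $H\le\log n$ and $\dm\le n$ that generate $\D$ up to length $n$.
\begin{enumerate}
\item[(a)] For fixed $k,D,L$ with $2\le L<D/2-1$, the least floating-point precision with at most $L$ layers is $\log\log n\pm O(1)$.
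\item[(b)] For $k\ge2$ and $7\le D\le n/2-1$, the least number of bits $p\cdot\dm$ in a 2-layer causal floating-point network is $\Theta(\log k+\log D+\log\log n)$.
\item[(c)] For $p\ge8(\log\log n+5)$, the least number of layers over $\Fx(p)$ is $\Theta(\min\{D,1+(\log n)/p\})$.
\end{enumerate}
The constants in (b) and (c) are absolute.
\end{corollary}

\paragraph{Required precision} A soft head whose output matters only to one part in $R$ can be imitated by sampling about $R^2\log n$ positions, and each sample is a hard selection. We construct random inputs on which each layer of selections can remove only two units of nesting depth. Each such layer lengthens the inputs by a factor polynomial in the number of selections, and this gives Theorem~\ref{thm:lower}.

\paragraph{The role of rounding} The lower bound concerns networks that are correct in every run. It does not cover networks that rely on one particular arithmetic, and Theorem~\ref{thm:step}(ii) shows that it cannot. There the computed denominator stops growing, so the head returns a multiple of the true average, and our network is insensitive to that multiple. Theorem~\ref{thm:step} also shows that the saving does not come from wide accumulators hidden inside attention.

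\paragraph{Comparison to recurrent processing} By Theorem~\ref{thm:step}(ii), two layers need only $O(\log k+\log D)$ bits per token at every length, against $\Theta(D\log k)$ for a recurrent state. The per-token advantage found by \citet{yao} thus holds in bits, with no growing precision. Attention does still keep the states of all earlier tokens.

\paragraph{Size of the feed-forward networks} In Theorems~\ref{thm:float} and~\ref{thm:step}, the FFN of each layer has constant width and depth $O(\log(k+D))$, whereas those of Yao et al.\ have constant depth. Constant depth is possible here too, with $O(k+D)$ hidden units. The decoder has $2k+2$ outputs and $O(k)$ units.

\section{Constructions}\label{sec:con}

\subsection{Two-layer Floating-Point Network}\label{sec:float}

Each layer produces a small integer as the ratio of two attention outputs. Both outputs may be tiny, but their ratio needs few significant bits. Let $S$ be the least power of two with $S\ge64(k+D)$. For $N\ge1$ define
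\[
\F_N=\Fl(e,f),\qquad e=1+\lceil\log\log(4NS^3)\rceil,\qquad f=2\log S .
\]
We work in $\F_n$, whose precision is $\log\log n+O(\log S)$. Appendix~\ref{app:float} proves the following lemma.

\begin{lemma}[Division]\label{lem:div}
There is an FFN of constant width and depth $O(\log S)$, independent of $N$, with the following property. Let $a\in\{0\}\cup[1/N,S]$ and $b\in[1/N,S]$, and suppose $|a/b-z|\le1/16$ for an integer $z\in[0,S)$. Given faithful roundings of $a$ and $b$ in $\F_N$, every run outputs exactly $z$. On input $(0,0)$ it outputs $0$.
\end{lemma}

\paragraph{Representation} The state is $[s_i,\tau_i,s_i\tau_i,g_i,d_i,\ell_i,\ell_i^2,T_i]$. The embedding supplies the first four entries, and the others start at 0. All entries are integers of magnitude at most $S^2$, so they lie in the format.

\paragraph{First layer -- Depth Counting} The head has mask $j\le i$, zero scores and values $(s_j-g_j,g_j)$. Its exact output is
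\[
\Big(\frac{d_i}{i+1},\ \frac1{i+1}\Big),
\]
from which Lemma~\ref{lem:div} recovers $d_i$. An affine map gives $\ell_i$, and Lemma~\ref{lem:snap} gives $\ell_i^2$. These numbers are exact in every run, so matching brackets will receive identical keys.

\paragraph{Second layer -- Cancellation} Put $\beta=S$ and use the mask $j\le i$ with
\[
Q\bx_i=(2\beta d_i,-\beta),\qquad K\bx_j=(\ell_j,\ell_j^2),\qquad V\bx_j=(s_j\tau_j,s_j).
\]
All three vectors lie in the format. The score is $\beta d_i^2-\beta(\ell_j-d_i)^2$. A token on level $h$ therefore has weight $\lambda_h/Z$, where $\lambda_h=\exp(-\beta(h-d_i)^2)$ and $Z=\sum_{j\le i}\lambda_{\ell_j}\in[1,n]$. Matching brackets have equal weights and opposite values, so they cancel. If $t_h$ is the type of the unmatched token on level $h$, the exact output is
\[
(a,b)=\frac1Z\sum_{h=0}^{d_i}\lambda_h\,(t_h,1).
\]
Since $\lambda_{d_i}=1$, we have $b\in[1/n,1]$. Also $a=0$ if $d_i=0$, and $a\in[1/n,k]$ otherwise. Finally,
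\[
|a/b-T_i|\le k\sum_{c\ge1}\exp(-\beta c)\le2k\exp(-S)\le1/16 .
\]
So Lemma~\ref{lem:div} recovers $T_i$.

\paragraph{Decoder} Each open bracket gets logit $1-(d_i-D+1)_+$. The token of sign $-1$ and type $t$ gets $(1-|T_i-t|)_+$, and $\gamma$ gets 0. Thus legal tokens have logit 1 and illegal tokens have logit 0. Both kinds always occur, so the former have probability above $\epsilon=1/(2k+2)$ and the latter below it. This proves the generation part of Theorem~\ref{thm:float}. Recognition and Theorem~\ref{thm:step} are treated in Appendix~\ref{app:float}.

\subsection{Fixed-Point Network}\label{sec:fixed}

In fixed point, $d_i/(i+1)$ may be smaller than the spacing of the format, so we compute depth in stages. Let $B=2^{\lfloor p/8\rfloor}$ and $r=\lceil\log n/\log B\rceil$.

\paragraph{Representation} Positions, counts and types are stored as base-$B$ digits, together with the squares of these digits. This takes $O(1+\log(kn)/p)$ scalars.

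\paragraph{Depth layers} We use whichever of two methods is shorter. The first counts open brackets in blocks of length $B,B^2,\dots,B^r$, using $r$ soft layers. The second removes one unit of depth at a time, using $D-1$ hard layers. Appendix~\ref{app:fixed} gives both.

\paragraph{Final layer} A rightmost hard head gives each $j\le i$ the score $[s_j=1]$ minus the squared distance between the digit vectors of $d_i$ and $d_j$. Up to a term that depends only on $i$, this is a dot product. The maximum, 1, is attained exactly at the tokens of sign 1 on level $d_i$. The last of these is the stack top. The head copies the digits of its type, and the decoder outputs the same logits as before.

\section{Discussion}

Two self-attention layers can generate $\D$ with a constant number of scalars per token, and we have determined how many bits they need when rounding may go either way. What a shallow network needs from its number format is range. It has to tell an average of order $1/n$ from zero, or build that ability up over several layers. Floating point provides the range with $\log\log n$ bits, while fixed point must pay with more bits or more layers.

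These results concern expressivity. We report no experiments and make no claim that training finds these networks. The leading constant in Corollary~\ref{cor}(c) remains open, as does the fixed-point tradeoff below $\log\log n$ bits.

\begin{thebibliography}{99}\small

\bibitem[Ambainis et~al.(2020)]{ambainis}
A.~Ambainis et al. 2020. Quantum lower and upper bounds for 2D-grid and Dyck language. In \emph{MFCS}.

\bibitem[Br\"osamle and Eckstein(2026)]{brosamle}
M.~Br\"osamle and S.~Eckstein. 2026. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079.

\bibitem[Chakrabarti et~al.(2026)]{chakrabarti}
S.~Chakrabarti, T.~Pitassi, and J.~Alman. 2026. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707.

\bibitem[Hahn(2020)]{hahn}
M.~Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8:156--171.

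\bibitem[Hao et~al.(2022)]{hao}
Y.~Hao, D.~Angluin, and R.~Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL}, 10. arXiv:2204.06618.

\bibitem[H{\aa}stad(1986)]{hastad}
J.~H{\aa}stad. 1986. Almost optimal lower bounds for small depth circuits. In \emph{STOC}.

\bibitem[Hayakawa and Sato(2024)]{hayakawa}
D.~Hayakawa and I.~Sato. 2024. Theoretical analysis of hierarchical language recognition and generation by transformers without positional encoding. arXiv:2410.12413.

\bibitem[Hewitt et~al.(2020)]{hewitt}
J.~Hewitt, M.~Hahn, S.~Ganguli, P.~Liang, and C.~D. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. In \emph{EMNLP}.

\bibitem[Li et~al.(2024)]{li}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. 2024. Chain of thought empowers transformers to solve inherently serial problems. In \emph{ICLR}.

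\bibitem[Liu et~al.(2023)]{liu}
B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy, and C.~Zhang. 2023. Transformers learn shortcuts to automata. In \emph{ICLR}.

\bibitem[Merrill and Sabharwal(2023)]{merrill}
W.~Merrill and A.~Sabharwal. 2023. A logic for expressing log-precision transformers. In \emph{NeurIPS}. arXiv:2210.02671.

\bibitem[Park et~al.(2026)]{park}
S.~Park, Y.~Park, and G.~Hwang. 2026. On the expressive power of floating-point transformers. arXiv:2601.16450.

\bibitem[Razborov(1995)]{razborov}
A.~A. Razborov. 1995. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}.

\bibitem[Rossman et~al.(2015)]{rst}
B.~Rossman, R.~A. Servedio, and L.-Y. Tan. 2015. An average-case depth hierarchy theorem for Boolean circuits. In \emph{FOCS}. arXiv:1504.03398.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et al. 2017. Attention is all you need. In \emph{NeurIPS}.

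\bibitem[Wen et~al.(2023)]{wen}
K.~Wen, Y.~Li, B.~Liu, and A.~Risteski. 2023. Transformers are uninterpretable with myopic methods: A case study with bounded Dyck grammars. In \emph{NeurIPS}. arXiv:2312.01429.

\bibitem[Yang et~al.(2024)]{yca}
A.~Yang, D.~Chiang, and D.~Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. In \emph{NeurIPS}. arXiv:2310.13897.

\bibitem[Yang et~al.(2025)]{ycc}
A.~Yang, M.~Cadilhac, and D.~Chiang. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.

\bibitem[Yao et~al.(2021)]{yao}
S.~Yao, B.~Peng, C.~Papadimitriou, and K.~Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. In \emph{ACL}. arXiv:2105.11115.

\end{thebibliography}

\appendix

\section{Construction Details of Section~\ref{sec:float}}\label{app:float}

\subsection{Recovering Exact Integers}

The first lemma is stated for any format, since Appendix~\ref{app:fixed} uses it too.

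\begin{lemma}\label{lem:snap}
Let $U$ be a power of two, and let $\F$ contain the integers in $[-U,U]$. An FFN of constant width and depth $O(\log U)$ maps every $x\in\F$ within $1/4$ of an integer $z\in[0,U)$ to $z$, in every run. It produces the binary digits of $z$ on the way. If $\F$ contains the integers up to $U^2$, such an FFN can also output $z^2$.
\end{lemma}

\begin{proof}
Start with $y=0$. For $c=\log U-1,\dots,0$, compute
\[
v_c=\Big(1-\big(4(x-y-2^c)+2\big)_+\Big)_+,\qquad y\leftarrow y+2^c(1-v_c).
\]
If $z\ge y+2^c$, the inner affine map is at least 1, before and after rounding, so $v_c=0$. Otherwise it is at most $-1$, so $v_c=1$. Hence $1-v_c$ is the $c$-th binary digit of $z$, and $y$ ends at $z$. For the square, repeat the loop with $x=z$ and accumulate $\sum_c2^c(z-Uv_c)_+=z^2$. All partial sums are integers below $U^2$.
\end{proof}

The same test gives all the bits $[z\ge c]$, $1\le c<U$, in parallel. Then $z=\sum_c[z\ge c]$ and $z^2=\sum_c(2c-1)[z\ge c]$, which is the constant-depth variant.

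\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $\eta=S^{-2}$ and $I=[1/(2NS^3),2NS^3]$. By the choice of $e$ and $f$, numbers with magnitude in $I$ are rounded with relative error at most $\eta$. Multiplying an element of $\F_N$ by a power of two is exact if the magnitude of the result lies in $I$.

Let $\hat a,\hat b$ be the inputs, and put $q=a/b\le S$ and $\hat q=\hat a/\hat b$. Then $(1-2\eta)q\le\hat q\le(1+3\eta)q$. Form the vector
\[
(\eta\hat a,\,-\eta\hat a,\,\hat b,\,-\hat b,\,0,0,0,0),
\]
which incurs no rounding. Its mean is 0 and its standard deviation is $\frac12(\eta^2\hat a^2+\hat b^2)^{1/2}$. After layer normalization, its first coordinate is
\[
u=\frac{2\eta\hat q}{\sqrt{1+\eta^2\hat q^2}} .
\]
Since $\eta^2\hat q^2\le2\eta$, we have $(1-\eta)\hat q\le u/(2\eta)\le\hat q$. If $a=0$ then $u=0$. Otherwise $q\ge1/(NS)$, so $1/(NS^3)\le u\le2$ and $u\in I$. Let $\hat u$ be the rounded value. The number $x=\hat u/(2\eta)$ is computed exactly, and
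\[
(1-2\eta)(1-\eta)^2q\le x\le(1+3\eta)(1+\eta)q .
\]
Thus $|x-z|\le5\eta S+1/16\le1/4$, and Lemma~\ref{lem:snap} with $U=S$ returns $z$. On input $(0,0)$ we get $x=0$.
\end{proof}

\subsection{Extension to Recognition}\label{app:rec}

Change both masks to $j<i$, and put $d_{-1}=T_{-1}=0$. Suppose that $i=0$ or that $w_{0:i-1}$ is a valid prefix. The first layer now gives position $i$ the number $d_{i-1}$, and hence $\ell_i=d_{i-1}+(1+s_i)/2-g_i$. The second layer, queried with $d_{i-1}$, gives $T_{i-1}$. In the last coordinate of the state, its FFN stores the flag
\[
\phi_i=\min\Big\{1,\ \Big(d_{i-1}-D+\frac{1+s_i}2\Big)_++\big(|\tau_i-T_{i-1}|-k(1+s_i)\big)_+\Big\}.
\]
Then $\phi_0=0$. For $i\ge1$ the flag is 0 if $w_i$ is legal and 1 if it is not. After the first illegal token the FFN may receive wrong inputs, but its flag still lies in $[0,1]$. So $\sum_i\phi_i=0$ if $w\in\D$, and $\sum_i\phi_i\ge1$ otherwise.

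The third layer averages $(\phi_j,g_j)$ uniformly over $j\le i$. At the last position the exact output $(a,b)$ has $b\in[1/n,1]$, and either $a=0$ or $b\le a\le1$. Normalize $(\hat a,-\hat a,\hat b,-\hat b,0,0,0,0)$. Its first coordinate $u=2\hat a/(\hat a^2+\hat b^2)^{1/2}$ is 0 in the first case and at least 1 in the second. The label is $(1-u)_+$. This completes the proof of Theorem~\ref{thm:float}.\qed

\subsection{Stepwise Attention}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Use $\F_N$ with $N=n^2$ for (i) and $N=2S^2$ for (ii). These formats have the stated precisions. Set $\beta=\max\{S,2^{e-1}\}$. This is a power of two, and $\beta\le2NS$ because $2^{e-1}\le2\log(4NS^3)$.

\emph{Weights.} In the first layer, all unnormalized weights are 1. In the second, each number formed before exponentiation is $\beta$ times an integer of magnitude at most $S^2$, so it is exact. The shifted score is $-\beta(\ell_j-d_i)^2$. Now $\exp(-\beta)<2^{-2^{e-1}}$, which is half the smallest positive element of the format. So the rounded weight is 1 on level $d_i$ and 0 elsewhere.

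\emph{Numerators.} Under any bracketing, each partial sum runs over an interval of positions. In the first layer, its coordinates are a difference of two depths and a number in $\{0,1\}$. In the second layer, the tokens on level $d_i$ form consecutive matched pairs followed by the stack top. An interval cuts at most one pair at each end, so the coordinates of its sum are integers in $[-k,k]$. All these sums are therefore exact, and their totals are $(d_i,1)$ and $(T_i,1)$.

\emph{Denominators.} The computed denominator $\hat Z$ is at least 1. For nonnegative $x,y\in\F_N$, the rounded sum is at most $x+y+\min\{x,y\}$, because $\max\{x,y\}$ is a candidate for the nearest element. Since $u^2+v^2+\min\{u,v\}^2\le(u+v)^2$, induction shows that a computed sum of $u$ zeros and ones is at most $u^2$. So $\hat Z\le n^2$. From left to right, the count is exact up to $2S^2$ and then stays there, because $2S^2+1$ is a tie that rounds to $2S^2$.

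In both cases $1\le\hat Z\le N$, and the head returns a rounding of $(z/\hat Z,1/\hat Z)$, where $z$ is $d_i$ or $T_i$. Lemma~\ref{lem:div} recovers $z$. The rest of the network is unchanged.
\end{proof}

\section{Construction Details of Section~\ref{sec:fixed}}\label{app:fixed}

The assumption on $p$ gives $B\ge16\log n\ge32$. The format $\Fx(p)$ has spacing at most $B^{-4}$ and contains all integers of magnitude below $B^4/2$. By Lemma~\ref{lem:snap}, an FFN can split base-$B$ digits into bits. It can then evaluate any Boolean circuit exactly, using $1-x$ and $(x+y-1)_+$ as gates, and reassemble digits. This provides all the integer arithmetic and comparisons used below, including the decoder.

\subsection{Depth in $r$ Layers}

Let $i_1,\dots,i_r$ be the base-$B$ digits of $i$, least significant first. Let $c_a(i)$ count the open brackets at positions $j\le i$ with $\lfloor j/B^a\rfloor=\lfloor i/B^a\rfloor$. The embedding gives $c_0(i)$, and $d_i=2c_r(i)-i$ on a valid prefix. Splitting a block into its sub-blocks gives
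\[
c_a(i)=c_{a-1}(i)+\sum_{j\in J}c_{a-1}(j),
\]
where $J$ consists of the $j<i$ with $j_b=i_b$ for all $b>a$ and $j_b=B-1$ for all $b<a$. Note that $|J|=i_a$.

Layer $a$ has a soft head with mask $j<i$. Its values are the digits of $c_{a-1}(j)$, and its score is
\[
-B\Big(\sum_{b>a}(i_b-j_b)^2+\sum_{b<a}(B-1-j_b)\Big).
\]
Up to a term that depends only on $i$, this is a dot product of vectors with integer entries of magnitude at most $2B^2$. The score is 0 on $J$ and at most $-B$ elsewhere.

Fix one digit of the value. Let $\sigma<B^2$ be its sum over $J$, and let $x\in[0,B-1]$ be the rounded head output. If $i_a\ge1$, the weight outside $J$ is at most $n\exp(-B)$. Since $n\le2^{B/16}$,
\[
|i_ax-\sigma|\le B\big(Bn\exp(-B)+B^{-4}\big)\le1/4 .
\]
If $i_a=0$, then $i_ax=\sigma=0$. Writing $i_a=\sum_c2^c\nu_c$ in binary, the FFN computes
\[
i_ax=\sum_c2^c\big(x-B(1-\nu_c)\big)_+ ,
\]
which is exact in fixed point. Lemma~\ref{lem:snap} with $U=B^2$ recovers $\sigma$. The sums for all digits determine $c_a(i)$.

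\subsection{Depth in $D-1$ Layers}

Define sets of positions $P_1\supseteq P_2\supseteq\cdots$ as follows. The set $P_1$ contains all $i\ge1$. Let $b_h(i)=1$ if $P_h\cap[1,i]$ is nonempty and its last position holds an open bracket, and let $b_h(i)=0$ otherwise. Put
\[
P_{h+1}=\{i\in P_h: b_h(i)=b_h(i-1)\},\qquad \Delta_h(i)=\sum_{j\in P_h,\ j\le i}s_j .
\]
At a position $i\in P_h$, either $b_h$ changes by $s_i$, or it stays the same and $i\in P_{h+1}$. Hence $\Delta_h=b_h+\Delta_{h+1}$.

Suppose $\Delta_h$ stays in $[0,M]$ on a prefix, where $M\ge1$. The function $\Delta_{h+1}$ starts at 0. It rises only at open brackets in $P_{h+1}$, where it equals $\Delta_h-1\le M-1$. It falls only at close brackets in $P_{h+1}$, where it equals $\Delta_h\ge0$. So it stays in $[0,M-1]$. On a valid prefix $\Delta_1(i)=d_i\in[0,D]$, and therefore
\[
d_i-\sum_{h<D}b_h(i)=\Delta_D(i)\in\{0,1\}.
\]
Since $d_i\equiv i\pmod 2$, the sum determines $d_i$.

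Layer $h$ has a rightmost hard head with mask $j<i$, score $[j\in P_h]$ and value $[j\in P_h\text{ and }s_j=1]$. It returns $b_h(i-1)$, taken to be 0 at $i=0$. The FFN derives $b_h(i)$ and $[i\in P_{h+1}]$, and keeps running totals of $b_h(i)$ and $b_h(i-1)$ over $h$. For $D=1$ no layer is needed, because the positional encoding can supply the parities.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The shorter method takes $\min\{D-1,r\}$ layers, and the final layer of Section~\ref{sec:fixed} completes generation. Both methods also give position $i$ the number $d_{i-1}$ whenever $w_{0:i-1}$ is valid. For recognition, query the final layer with $d_{i-1}$ under the mask $j<i$, and compute the flags of Appendix~\ref{app:rec}, clipped to $[0,1]$. One more hard head returns the largest flag, which is 0 if $w\in\D$ and 1 otherwise.
\end{proof}

\section{Theoretical limits for bounded range}\label{app:lower}

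We first replace soft attention by random selections. We then build two inputs, of final depths 0 and 2, that a network of selections is unlikely to tell apart.

\subsection{From Averages to Selections}

A \emph{selection network} works on inputs of one fixed length. The initial state of a position is a function of the position and its token. Each layer has $G$ \emph{selectors}. At position $i$, a selector returns the state $\bx_j$ that maximizes some real function of $(i,j,\bx_i,\bx_j)$. Here $j$ ranges over a set that does not depend on the input, and ties are broken by a fixed order on positions. If the set is empty, the selector returns a constant. The next state is any function of $i$, $\bx_i$ and the $G$ returned states.

\begin{lemma}\label{lem:sample}
Take a network over a format of range $R$, and fix an input length at most $n$. Let $M=\lceil8R^2\ln(16LHn\dm)\rceil$. There is a random selection network with $L$ layers and $G=HM$ such that, on each input, with probability at least $7/8$ its states are those of a run of the given network.
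\end{lemma}

\begin{proof}
Let $A$ be the largest element of the format and $\delta$ its smallest gap, so $R=A/\delta$. A hard head is already a selector. Replace each soft head by $M$ selectors. Each of them adds to the score of every pair $(i,j)$ its own independent standard Gumbel variable. Estimate the head output by averaging the $M$ selected values. Round this estimate, and all other results, to nearest with a fixed rule for ties. Once the Gumbel variables are fixed, this is a selection network.

Fix the input and the Gumbel variables of earlier layers. By the Gumbel-max identity, the $M$ selected positions are independent samples from the softmax distribution. Values lie in $[-A,A]$. By Hoeffding's inequality, a coordinate $a'$ of the estimate differs from the exact average $a$ by $\delta/2$ or more with probability at most $2\exp(-M/(8R^2))$. There are at most $LHn\dm$ coordinates in all, so with probability at least $7/8$ every error is below $\delta/2$.

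In that case the element $y\in\F$ nearest to $a'$ is a faithful rounding of $a$. Otherwise, by symmetry, we may assume $a\le x<y$ for some $x\in\F$. Then $a'<x+\delta/2\le(x+y)/2$, so $x$ would be nearer to $a'$.
\end{proof}

\subsection{The Hard Inputs}

Fix $m\ge2$. Given a set of Boolean variables, create for each variable $y$ an $m\times m$ array of new variables $x_{ab}$, called \emph{cells}. A \emph{projection} $\rho$ marks one cell in every row, and declares one marked cell in every array \emph{free}. It fixes unmarked cells to 0 and the other marked cells to 1, and it sets the free cell in the array of $y$ to $1-y$. A function $F$ of the cells thus becomes a function $F\circ\rho$ of the original variables. Random projections are uniform.

We define sequences of steps $W_0,\dots,W_L$. Each step of $W_h$ is either a constant $\pm1$ or $(-1)^h$ times a variable. The sequence $W_0$ is a single variable $y^*$. To obtain $W_{h+1}$, put $\sigma=(-1)^h$ and replace each variable step $\sigma y$ by the concatenation, over the rows $a=1,\dots,m$ of its array, of
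\[
\sigma,\ -\sigma x_{a1},\ \dots,\ -\sigma x_{am}.
\]

Next write the steps $1,0,-1$ of $W_L$ as \texttt{((}, \texttt{()} and \texttt{))}, using one bracket type. Prepend $\gamma$ and $2\lfloor L/2\rfloor$ open brackets, and append $2\lfloor L/2\rfloor$ close brackets. Call the result $w$. Each of its tokens depends on at most one variable of $W_L$. The sequence $W_L$ has $m^{2L}+\sum_{h<L}m^{2h+1}\le2m^{2L}$ steps, so $w\omega$ has a fixed length of at most $4m^{2L}+2L+2\le5m^{2L}$.

Let $\rho_1,\dots,\rho_L$ be projections, where $\rho_h$ expresses the variables of $W_{L-h+1}$ through those of $W_{L-h}$. Together they make $w$ a function of $y^*$.

\begin{lemma}\label{lem:input}
For all projections and both values of $y^*$, the string $w$ is a valid prefix of $\Dyck_{1,2L+3}$ with final depth $2y^*$.
\end{lemma}

\begin{proof}
Consider the steps that replace $\sigma y$, under a projection, and let $z$ be the partial sum before them. Rows before the free cell move from $z$ to $z+\sigma$ and back. The row of the free cell moves to $z+\sigma$ and ends at $z+\sigma y$. Later rows move to $z+\sigma y+\sigma$ and back. So the total is unchanged, and each partial sum of $W_{h+1}$ is a partial sum of $W_h$ (possibly the empty one) plus 0 or $(-1)^h$.

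By induction, $W_L$ has total $y^*$ and partial sums in $[-\lfloor L/2\rfloor,1+\lceil L/2\rceil]$. Between the encoded steps, the depth of $w$ therefore lies in $[0,2L+2]$. Inside a step it is nonnegative and at most $2L+3$. The final close brackets bring it to $2y^*$.
\end{proof}

\subsection{A Switching Lemma}

A \emph{decision list of width $r$} is a sequence of labelled terms, each a conjunction of at most $r$ literals on distinct variables, such that every input satisfies some term. Its value is the label of the first satisfied term. Labels are arbitrary.

\begin{lemma}\label{lem:switch}
Let $F$ be a decision list of width $r\ge1$ on the cells. Let $t\ge1$ be an integer and $m\ge16rt$. With probability at least $1-2(8r/m)^t$, the function $F\circ\rho$ has a decision tree of depth less than $t$.
\end{lemma}

\begin{proof}
Querying a free cell is the same as querying its original variable. Build a tree by going through the terms in order. Skip a term if a fixed cell or an earlier answer falsifies one of its literals. Otherwise query all its free cells that have not yet been queried. If the term is then satisfied, output its label, and if not, continue.

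Call $\rho$ \emph{bad} if this tree has a path with at least $t$ queries. For each bad $\rho$, fix such a path. Let $C_1,\dots,C_v$ be the terms at which it makes queries, ending with the first term after which at least $t$ queries have been made. Let $Z_h$ be the nonempty set of cells queried at $C_h$, and let $s=\sum_h|Z_h|\ge t$. Since $v\le t$, the set $U$ of all cells in $C_1,\dots,C_v$ has size at most $rt$.

\emph{Encoding.} We change $\rho$ into a projection $\rho'$ that fixes each $z\in Z_h$ to the value required by $C_h$.
\begin{itemize}
\item If that value is 1, keep $z$ marked, and declare free a marked cell of the same array that lies outside $U$.
\item If that value is 0, move the mark from $z$ to a cell of the same row that lies outside $U$, and declare that cell free.
\end{itemize}
Either case offers at least $m-rt\ge m/2$ choices. The $s$ cells lie in different arrays, so we obtain at least $(m/2)^s$ different projections $\rho'$. A cell fixed by $\rho$ either keeps its value under $\rho'$ or becomes free, and it keeps its value if it lies in $U$.

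For each queried cell, in order, record its index in its term, the answer on the path, and whether it is the last cell queried at that term. There are at most $(4r)^s$ possible records.

\emph{Decoding.} We show that $\rho'$ and the record determine $\rho$. Suppose $Z_1,\dots,Z_{h-1}$ are known. Take the values fixed by $\rho'$, and overwrite those on $Z_1\cup\dots\cup Z_{h-1}$ by the recorded answers. Then $C_h$ is the first term whose literals are all fixed and true. To see this, note that $C_h$ was not skipped. So its literals on cells fixed by $\rho$, and on cells queried earlier, are true. Its remaining literals are on $Z_h$, and these are true under $\rho'$. Every earlier term has a literal falsified by a cell fixed by $\rho$ or by one of the earlier answers. That literal is still false, or its cell is now free.

Having found $C_h$, we read $Z_h$ from the record. In this way we recover all $s$ cells. Making each of them the marked cell of its row and the free cell of its array restores $\rho$.

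Now count the pairs $(\rho,\rho')$. Among all projections, the bad ones with a given $s$ make up a fraction of at most $(4r)^s/(m/2)^s=(8r/m)^s$. Since $8r/m\le1/2$, the sum over $s\ge t$ is at most $2(8r/m)^t$.
\end{proof}

\subsection{Removing the Layers}

\begin{lemma}\label{lem:collapse}
Let $t=\lceil\log(16Ln(G+1))\rceil$, $q=(G+1)t$ and $m=256q^2$, and suppose $5m^{2L}\le n$. Run a selection network with $L$ layers and $G$ selectors per layer on $w$, or on $w\omega$. With probability at least $3/4$ over independent $\rho_1,\dots,\rho_L$, the final state of the last position does not depend on $y^*$.
\end{lemma}

\begin{proof}
Regard each state as a function on all assignments to the current variables. We maintain the following property: after $\rho_1,\dots,\rho_h$, every state of layer $h$ has a decision tree of depth at most $q$. For $h=0$, depth 1 suffices.

Assume the property for $h-1$, and consider a selector of layer $h$ at position $i$. Take an allowed position $j$, a leaf of the tree for $\bx_i$, and a consistent leaf of the tree for $\bx_j$. The conjunction of the two paths is a term of width at most $2q$ that determines both states, and hence the score. Label it with the state of $j$. Sort all such terms by decreasing score, breaking ties by the selector's order on $j$. Every assignment satisfies exactly one term for each $j$, so this decision list computes the selector. The state $\bx_i$ also has a list of width at most $2q$. The new state at $i$ is therefore a function of $G+1$ such lists.

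For $h<L$, apply Lemma~\ref{lem:switch} to $\rho_h$ with $r=2q$. This is allowed because $m\ge32qt$. Each list gets a tree of depth less than $t$, except with probability at most $2(16q/m)^t\le2^{1-t}$. If all lists do, evaluating the $G+1$ trees in turn computes the new state in depth at most $q$. The total failure probability over all positions and all layers $h<L$ is at most $Ln(G+1)2^{1-t}\le1/8$.

For $h=L$, consider only the $G+1$ lists at the last position, and apply Lemma~\ref{lem:switch} with 1 in place of $t$. All of them become constant, except with probability at most $(G+1)\cdot32q/m\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X=HR\log(n\dm)\ge2$. We may assume $L\le n$ and $L<D/2-1$, so that $D\ge2L+3$. Take $G$ from Lemma~\ref{lem:sample} and $m$ from Lemma~\ref{lem:collapse}. Their definitions give $m\le X^{O(1)}$.

Suppose $5m^{2L}\le n$. Draw the selection network and the projections independently. Use the input $w$ for generation and $w\omega$ for recognition. With probability at least $1-\frac18-\frac18-\frac14>0$, the selection network produces a run of the original network for each value of $y^*$, and the two runs end in the same state at the last position. Rounding the decoder in the same way in both runs gives the same output. By Lemma~\ref{lem:input}, however, both strings $w$ are valid prefixes of $\D$, and $\omega$ is legal after exactly one of them. This contradicts correctness for either task.

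Hence $n<5m^{2L}\le X^{O(L)}$, which is the claimed bound. The argument used no property of the scores, the FFNs or the positional encoding.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds are Theorems~\ref{thm:float} and~\ref{thm:fixed}. Under the assumptions on $H$ and $\dm$, Theorem~\ref{thm:lower} shows that $L<D/2-1$ implies
\[
\log R\ge\frac{c\log n}{L}-O(\log\log n).
\]
With \eqref{eq:range} and $L\ge1$, this gives the lower bounds in (a) and (c).

For (b), let $b=p\cdot\dm$, so that each layer has at most $2^b$ possible states. The last inequality with $L=2$ gives $b\ge p\ge\log\log n-O(1)$. Now round every result to nearest, with a fixed rule for ties. The $k$ prefixes consisting of $\gamma$ and one open bracket have different sets of legal tokens. They need different final states, so $b\ge\log k$.

Finally, consider the $k^{D-1}$ prefixes consisting of $\gamma$ and $D$ open brackets, the last of type 1. For each such prefix, list the number of occurrences, the first position and the last position of every state in layers 0 and 1. There are at most $(D+2)^{6\cdot2^b}$ such summaries. In a causal network, the summary and the continuation determine the states of all later positions, by induction on the layer.

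Suppose two of these prefixes have the same summary, and let $h<D$ be the highest level on which they differ. Close the brackets above level $h$ in both. The two resulting prefixes have the same final state and different stack tops, which is impossible. Hence $6\cdot2^b\log(D+2)\ge D-1$, and so $b\ge\frac12\log D-O(1)$. Adding the three bounds on $b$ proves (b).
\end{proof}

\end{document}
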